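\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,float}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Short Proofs of Linear Convergence for Gradient-Free Minimization between Two Parabolas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Minimization between Two Parabolas}
\institute{}
\maketitle

\begin{abstract}
A non-convex function lying between two parabolas can be minimized at a linear rate from its values alone. Bazarova, Beznosikov and Gasnikov showed this for two grid methods. In the first part of this note we write their comparison argument as one coordinate-free inequality. Their main theorem then takes one further line, and their coordinate-wise theorem takes two. The same inequality lowers the number of oracle calls in both settings. In the second part we replace their long analysis of a noisy quadratic by a scalar computation. Two of the original statements need a correction, which we justify by counterexamples.
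\end{abstract}

\section{Introduction}

A search method that discards most of its domain at every step converges quickly, provided that it never discards the solution. For non-convex functions such a guarantee requires some structure.

\textbf{The first part} concerns the problem $\min_{x\in C}f(x)$ on a box $C=\prod_{j=1}^d[l_j,u_j]$. Following \cite{BBG}, call $f$ ``good'' if its minimizer $x^*\in C$ and some constants $0<\mu\le L$ satisfy
\begin{equation}\label{good}
\frac{\mu}{2}\|x-x^*\|^2\le f(x)-f(x^*)\le\frac L2\|x-x^*\|^2\qquad(x\in C).
\end{equation}
Norms and distances are Euclidean, and $\kappa=L/\mu$. Continuity is not assumed. For $d\ge2$, call $f$ ``very good'' if for some $M>0$
\begin{equation}\label{verygood}
f(x)-f(x^*)=\Big(\frac M2+\delta(x)\Big)\|x-x^*\|^2,\qquad
|\delta(x)|\le\frac{M}{16(d-1)}\qquad(x\in C).
\end{equation}

\textbf{The second part} concerns a quadratic function observed through the oracle
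\begin{equation}\label{oracle}
F(x,\xi)=\frac12\langle A(x-x^*),x-x^*\rangle+(\xi+\delta(x))\|x-x^*\|,
\end{equation}
with random noise $\xi$ and deterministic noise $\delta$.

\subsection{Contribution and related works}

The main result of \cite{BBG} is its Theorem~1: on good functions the method {\tt Multi BBS} converges to $x^*$ and shrinks its box by any prescribed factor $\alpha>1$ per iteration. The proof there is the closest and simplest earlier one that we know. It compares the best grid point with the grid point nearest to $x^*$. We borrow this comparison. In the form of Lemma~\ref{lem} it is also the familiar argument for the symmetric case of C\'ea's lemma \cite{Cea}.

Condition \eqref{good} was studied earlier by Luo, Xu and Dong \cite{LXD}, who analyze a randomized method through Gaussian smoothing. Optimistic tree search \cite{Munos,BGV} also has exponentially decreasing error when the upper and lower envelopes have the same order; its analysis counts near-optimal cells at every depth. Anikin et al.\ \cite{AGZG} study when a single shrinking box keeps the solution, for other function classes and oracles.

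Theorems 1--3 below are numbered as in \cite{BBG}. Our proofs rely on no result from these papers.
\begin{itemize}
\item Theorem~\ref{t1} is proved for every $d$, $\kappa$, $\alpha$ and box, with the original grid step and number of nodes. The coordinate sums disappear. Without coordinates the argument also applies to balls, which removes the factor $d^{d/2}$ from the oracle bound.
\item Theorem~\ref{t2} no longer needs its own analysis. A computation of more than ten displays becomes Lemma~\ref{lem} and Pythagoras' theorem, and $4$ points per coordinate suffice in place of $16$.
\item Theorem~\ref{t3} uses the standard expansion of the squared distance for random finite differences \cite{NS,BBG}. Collecting all the noise in one scalar replaces the five-term splitting in the appendix of \cite{BBG}.
\end{itemize}

For Theorem~\ref{t1} taken alone the gain is modest: the original proof is already short, and ours shortens it without a new idea. The larger gain is that one inequality now proves the whole first part. Our departures from the printed text are listed in Remarks~\ref{r1}--\ref{r3}, which refer to the arXiv version of \cite{BBG}.

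\section{``Good'' functions}

\subsection{Intuition on a segment}

On a grid of step $r$, some node is within $r/2$ of $x^*$, and its value exceeds $f(x^*)$ by at most $Lr^2/8$. Every point farther than $\sqrt\kappa\,r/2$ from $x^*$ has a larger value, so it cannot be the best node. Neither the segment nor the grid matters here.

\begin{lemma}\label{lem}
Let $f$ satisfy \eqref{good}, and let $y$ minimize $f$ on a finite set $G\subset C$. Then
\[
\|y-x^*\|\le\sqrt\kappa\,\dist(x^*,G).
\]
\end{lemma}
\begin{proof}
For every $z\in G$ we have
$\frac\mu2\|y-x^*\|^2\le f(y)-f(x^*)\le f(z)-f(x^*)\le\frac L2\|z-x^*\|^2$. \qed
\end{proof}

The lemma is exact. Any $y\in G$ that satisfies its conclusion is a best node for the good function that equals the lower parabola at $y$ and the upper parabola elsewhere.

\subsection{Convergence in $\R^d$}

The \emph{$r$-grid} of a box $Q$ is the following product set. On an edge of length $w$, take $\lfloor w/r\rfloor+1$ points with spacing $r$, leaving equal margins at the two ends. The margins are less than $r/2$, so this grid $G$ satisfies
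\begin{equation}\label{cover}
\dist(x,G)\le\sqrt d\,r/2\qquad(x\in Q).
\end{equation}

\begin{algorithm}[H]
\caption{{\tt Multi BBS} \cite{BBG}}
\begin{algorithmic}
\State {\bf Input:} $\varepsilon>0$, $\alpha>1$, $\kappa$, $C$. Put $Q:=C$ and $n:=\alpha\lceil\sqrt{d\kappa}\,\rceil$.
\While{$\diam Q\ge\varepsilon$}
\State $R:=$ length of the longest edge of $Q$
\State $y:=$ any minimizer of $f$ on the $(R/n)$-grid of $Q$
\State $Q:=Q\cap\big(y+[-\frac{R}{2\alpha},\frac{R}{2\alpha}]^d\big)$
\EndWhile
\State {\bf Output:} the center of $Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t1}
Let $f$ satisfy \eqref{good} and let $\alpha>1$. Every box of {\tt Multi BBS} contains $x^*$, and each iteration divides the longest edge by at least $\alpha$. Hence the method converges to the global minimizer.
\end{theorem}
\begin{proof}
Initially $x^*\in Q$. Whenever $x^*\in Q$, Lemma~\ref{lem} and \eqref{cover} give
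\[
\|y-x^*\|\le\sqrt{\kappa d}\,\frac{R}{2n}\le\frac{R}{2\alpha},
\]
so $x^*$ lies in the next box. The edges of that box are at most $R/\alpha$ by construction. \qed
\end{proof}

\begin{corollary}\label{c1}
Let $R_0$ be the length of the longest edge of $C$, and let $\varepsilon\le\diam C$. Then {\tt Multi BBS} returns a point within $\varepsilon/2$ of $x^*$ after at most $1+\log_\alpha(\sqrt dR_0/\varepsilon)$ iterations. Each makes at most $(n+1)^d$ oracle calls, which is $\mathcal O\big((\alpha\sqrt{d\kappa})^d\big)$ for fixed $d$.
\end{corollary}
\begin{proof}
After $T$ iterations, $x^*\in Q$ and $\diam Q\le\sqrt dR_0\alpha^{-T}$. Each edge carries at most $n+1$ grid coordinates. \qed
\end{proof}

\begin{remark}\label{r1}
We have corrected two misprints in the pseudocode of \cite{BBG}: the offset of the new upper bound must be added to the old lower bound, and the output must be the center. We have also centered the grid, which in \cite{BBG} starts at the lower corner. The two grids coincide when $r$ divides all edges. The proof in \cite{BBG} uses \eqref{cover}, and ours works for every grid with that property.

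The corner grid can violate \eqref{cover} and lose the minimizer. Take $C=[0,8]\times[0,0.9]$, $x^*=(2.5,0.9)$, $\mu=2$, $L=16$ and $\alpha=2$. Then $n=8$, and the corner grid is $\{0,\dots,8\}\times\{0\}$. Let $f(x)=8\|x-x^*\|^2$, except that $f(0)=\|x^*\|^2=7.06$. All other nodes have value at least $8.48$. Thus $y=0$, and the next box $[0,2]\times[0,0.9]$ misses $x^*$.
\end{remark}

The factor $\sqrt d$ in the grid size comes only from the use of boxes.

\begin{corollary}\label{c2}
Let $f$ satisfy \eqref{good}, let $\alpha>1$, and put $\rho_k=\frac12\alpha^{-k}\diam C$. With at most $(1+2\alpha\sqrt\kappa)^d$ oracle calls per iteration, one can produce points $x_k\in C$ with $\|x_k-x^*\|\le\rho_k$.
\end{corollary}
\begin{proof}
Let $x_0$ be the center of $C$. Given $x_k$, put $t=\rho_{k+1}/\sqrt\kappa$. Choose a maximal subset $G$ of $\{x\in C:\|x-x_k\|\le\rho_k\}$ whose pairwise distances exceed $t$. The balls of radius $t/2$ around its points are disjoint and lie in a ball of radius $\rho_k+t/2$. The classical volume comparison gives $|G|\le(1+2\rho_k/t)^d=(1+2\alpha\sqrt\kappa)^d$. By maximality $\dist(x^*,G)\le t$, so by Lemma~\ref{lem} a best point of $G$ serves as $x_{k+1}$. \qed
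\end{proof}

This bound counts oracle calls only, and not the work of constructing $G$.

\section{Very ``good'' functions}

Under \eqref{verygood} it is enough to search along one axis at a time. The choice in \cite{BBG} is $n=15$.

\begin{algorithm}[H]
\caption{{\tt Direction BBS} \cite{BBG}}
\begin{algorithmic}
\State {\bf Input:} $\varepsilon>0$, an integer $n\ge3$, $C$. Put $Q:=C$.
\While{$\diam Q\ge2\varepsilon$}
\For{$i=1,\dots,d$}
\State $R:=$ length of the longest edge of $Q$
\State $\ell:=$ the line through the center of $Q$ parallel to axis $i$
\State $G:=$ the $n+1$ equally spaced points of $\ell\cap Q$, ends included
\State $y:=$ any minimizer of $f$ on $G$
\State $Q:=\{x\in Q:|x_i-y_i|\le R/3\}$
\EndFor
\EndWhile
\State {\bf Output:} the center of $Q$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

\begin{theorem}\label{t2}
Let $f$ satisfy \eqref{verygood} and let $n\ge3$. Every box of {\tt Direction BBS} contains $x^*$, and each outer iteration divides the longest edge by at least $3/2$. Hence the method converges to the global minimizer.
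\end{theorem}
\begin{proof}
Condition \eqref{verygood} gives \eqref{good} with $\kappa=\frac{8d-7}{8d-9}$, so $\kappa\le\frac97$ and $(\kappa-1)(d-1)\le\frac27$. Suppose that $x^*\in Q$, and put $D=\dist(x^*,\ell)$. Then $D^2\le(d-1)R^2/4$. Lemma~\ref{lem} and Pythagoras' theorem give
\[
(y_i-x_i^*)^2+D^2\le\kappa\Big(\frac{R^2}{4n^2}+D^2\Big),
\]
and therefore
\[
(y_i-x_i^*)^2\le\frac{R^2}{4}\Big(\frac{\kappa}{n^2}+(\kappa-1)(d-1)\Big)
\le\frac{R^2}{4}\Big(\frac17+\frac27\Big)\le\frac{R^2}{9}.
\]
So the update keeps $x^*$. It leaves edge $i$ no longer than $2R/3$, and $R$ never increases. \qed
\end{proof}

As in Corollary~\ref{c1}, the method needs $\mathcal O(\log(\sqrt dR_0/\varepsilon))$ outer iterations. Each makes $(n+1)d$ oracle calls.

\begin{remark}\label{r2}
We fix the inactive coordinates at the midpoints of their edges. This is how the introduction of \cite{BBG} describes the method, and it is what inequality (13) of the proof there uses. The pseudocode of \cite{BBG} instead stores the last best coordinate, which may differ from the midpoint after clipping. We make no claim about that variant.
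\end{remark}

\section{A quadratic function with noise}

In \eqref{oracle}, let $A$ be symmetric with $\mu I\preceq A\preceq LI$, and let $\delta$ be measurable with $|\delta|\le\Delta$. A step of the method {\tt zoGD} of \cite{BBG} is
\[
x_{k+1}=x_k-\frac{\gamma d}{2\tau}\big(F(x_k+\tau e,\xi^+)-F(x_k-\tau e,\xi^-)\big)e,
\]
where $\gamma,\tau>0$ may depend on $k$. The vector $e$ is uniform on the unit sphere and independent of $x_k$. The variables $\xi^\pm$ are independent of $(x_k,e)$, with mean zero and second moment at most $\sigma^2$.

\subsection{Theoretical analysis}

\begin{theorem}\label{t3}
Let $\gamma\le1/(2dL)$ and $z=x_k-x^*$. Conditionally on $x_k$,
\begin{align*}
\EE\|x_{k+1}-x^*\|^2\le{}&(1-\gamma\mu)\|z\|^2
+2\sqrt d\,\gamma\Delta\|z\|\Big(1+\frac{\|z\|}{\tau}\Big)\\
&+2d^2\gamma^2(\sigma^2+\Delta^2)\Big(1+\frac{\|z\|^2}{\tau^2}\Big).
\end{align*}
\end{theorem}
\begin{proof}
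Put $\theta_\pm=\xi^\pm+\delta(x_k\pm\tau e)$ and
$\nu=(\theta_+\|z+\tau e\|-\theta_-\|z-\tau e\|)/(2\tau)$.
Then $x_{k+1}-x^*=z-\gamma d(\langle Az,e\rangle+\nu)e$, and
\[
\big|\EE[\nu\mid e]\big|\le\Delta\Big(1+\frac{\|z\|}{\tau}\Big),\qquad
\EE\nu^2\le(\sigma^2+\Delta^2)\Big(1+\frac{\|z\|^2}{\tau^2}\Big).
\]
The first bound is the triangle inequality. The second follows from Cauchy--Schwarz, since $\EE\theta_\pm^2\le\sigma^2+\Delta^2$ and $\|z+\tau e\|^2+\|z-\tau e\|^2=2\|z\|^2+2\tau^2$. Expand the squared norm, using $\EE\,ee^{\top}=I/d$ and $(a+b)^2\le2a^2+2b^2$:
\begin{align*}
\EE\|x_{k+1}-x^*\|^2\le{}&\|z\|^2-2\gamma\langle Az,z\rangle+2\gamma^2d\|Az\|^2\\
&-2\gamma d\,\EE[\nu\langle z,e\rangle]+2\gamma^2d^2\EE\nu^2.
\end{align*}
Since $\|Az\|^2\le L\langle Az,z\rangle$ and $2\gamma dL\le1$, the first three terms total at most $\|z\|^2-\gamma\langle Az,z\rangle\le(1-\gamma\mu)\|z\|^2$. For the last two, use the bounds on $\nu$ and $\EE|\langle z,e\rangle|\le\|z\|/\sqrt d$. \qed
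\end{proof}

\begin{corollary}
If $\Delta=0$, the step $\gamma\le1/(2dL)$ is constant, and $\tau^2\ge2d\sigma^2/(\mu L)$, then
\[
\EE\|x_K-x^*\|^2\le\Big(1-\frac{\gamma\mu}{2}\Big)^K\|x_0-x^*\|^2+\frac{4d^2\gamma\sigma^2}{\mu}.
\]
\end{corollary}
\begin{proof}
Here $2d^2\gamma^2\sigma^2/\tau^2\le\gamma\mu/2$. Iterate Theorem~\ref{t3} and sum the geometric series. \qed
\end{proof}

\begin{remark}\label{r3}
For $\Delta=0$, Theorem~\ref{t3} implies Theorem~3 of \cite{BBG}, whose proof assumes $\gamma\le1/(5dL)$ and whose last term has the constant $5$. For $\Delta>0$, the middle term printed there is $2d\gamma\Delta(1+\|z\|/\tau)$. It lacks a factor $\|z\|$, and the bound can then fail. Take $d=1$, $A=\mu=L=1$, $x^*=0$, $\sigma=0$, $\Delta=\tau=1$, $x_k=4$, $\delta(3)=1$ and $\delta(5)=-1$. Both queries return $7.5$, so $\|x_{k+1}-x^*\|^2=16$. The printed bound is $16-6\gamma+85\gamma^2$, which is less than $16$ for $\gamma=1/20$.
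\end{remark}

\section{Conclusion}

For a function between two parabolas, the best sampled point is at most $\sqrt{L/\mu}$ times as far from the minimizer as the nearest sampled point. Applied to a grid, this fact proves the convergence of {\tt Multi BBS}. Applied to a line, it proves the convergence of {\tt Direction BBS}. Applied to a net in a ball, it gives the same rate as {\tt Multi BBS} with $(1+2\alpha\sqrt{L/\mu})^d$ oracle calls per iteration. It would be useful to have an equally short analysis of the variant in Remark~\ref{r2}.

\begin{thebibliography}{9}

\bibitem{AGZG}
Anikin, A., Gornov, A., Zarodnyuk, T., Gasnikov, A.: Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444 (2026)

\bibitem{BGV}
Bartlett, P.L., Gabillon, V., Valko, M.: A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. arXiv:1810.00997 (2018)

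\bibitem{BBG}
Bazarova, A., Beznosikov, A., Gasnikov, A.: Linearly convergent gradient-free methods for minimization of parabolic approximation. arXiv:2009.04906 (2020). Journal version: Computer Research and Modeling \textbf{14}(2), 239--255 (2022)

\bibitem{Cea}
C\'ea, J.: Approximation variationnelle des probl\`emes aux limites. Annales de l'Institut Fourier \textbf{14}(2), 345--444 (1964)

\bibitem{LXD}
Luo, X., Xu, X., Dong, D.: Derivative-free global minimization for a class of multiple minima problems. arXiv:2006.08181 (2020)

\bibitem{Munos}
Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: Advances in Neural Information Processing Systems 24, pp.~783--791 (2011)

\bibitem{NS}
Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Foundations of Computational Mathematics \textbf{17}(2), 527--566 (2017)

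\end{thebibliography}
\end{document}
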